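\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}
\newcommand{\sink}{\mathsf{sink}}

\title{Reinforcement Learning with Value Completeness\\
Needs $\widetilde\Theta(dH)$ Nested Optimization Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
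Kong, Salakhutdinov, Wang and Yang measure the computation cost of
reinforcement learning (RL) by counting oracle calls. For a value-closed
function class their algorithm needs only regression. For a value-complete
class of complexity $d$ and horizon $H$, it solves a nested optimization
problem $\widetilde O(d^2H)$ times, and later work lowers this count to
$\widetilde O(dH)$. We show that no further polynomial improvement is
possible. An algorithm with $B$ episodes and $B$ regression calls of any size
needs $\Omega(dH/\log^7B)$ nested calls to avoid linear regret, even if it has
unlimited computation and switches its policy in every episode. The bound is
unconditional. It holds with two actions and one function class shared by all
steps. Any other oracle that selects functions from the class must return
$\widetilde\Omega(dH)$ of them in total.
\end{abstract}

\section{Introduction}
Optimization over a general function class can be intractable, so the
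computation cost of RL with general function approximation (FA) is usually
stated as a number of oracle calls. Kong et al.~\cite{kong} ask how small this
number can be. Their online sub-sampling framework plans only
$\widetilde O(d^2H)$ times in $K$ episodes, where $H$ is the horizon and $d$
bounds the eluder dimension and the log-covering numbers.

The cost of one planning step depends on the assumption. Under \emph{value
closedness}, the class contains the Bellman backup of every bounded function,
and planning reduces to regression. Under \emph{value completeness}, the class
contains only the backups of its own members. The planner is then that of
GOLF~\cite{golf}, which optimizes jointly over $H$ functions under constraints
that themselves contain regression problems. Kong et al.\ know no efficient
method for this problem and assume a \emph{nested optimization oracle}. Xiong
et al.~\cite{xiong} reduce the number of nested calls to $\widetilde O(dH)$.

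It is known that $\widetilde\Omega(dH)$ \emph{policy switches} are
necessary~\cite{gao,zhao}. This does not bound the number of nested calls,
since a new policy need not come from a nested call. Indeed, the hard instances
for switching are linear MDPs, which can be learned with no nested call at all.
One could hope to make a few nested calls, perhaps just one, and to finish the
exploration with regression. This leads to our question: \emph{when regression
and policy switches are cheap, how many nested calls does RL need?}

The answer is $dH$, up to logarithmic factors. Our contributions are as follows.
\begin{itemize}
\itemsep0em
\item We prove that an algorithm with polynomially many episodes and regression
calls needs $\widetilde\Omega(dH)$ nested calls (Theorem~\ref{thm:main}). This
matches~\cite{xiong}. Our classes have small cardinality, so on them it also
matches the original bound of~\cite{kong}.
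\item We show that a polynomial saving in nested calls has a
stretched-exponential price. For $d=H$ and fixed $\varepsilon\in(0,1]$, an
algorithm limited to $d^{2-\varepsilon}$ nested calls needs
$\exp(\Omega(d^{\varepsilon/7}))$ episodes or regression calls.
\item We extend the bound to oracles that inspect the whole class and return
members chosen by an arbitrary rule. Such oracles must return
$\widetilde\Omega(dH)$ functions in total.
\end{itemize}

\subsection{Closely Related Work}
\paragraph{RL with Low Switching Cost.}
The upper bounds of~\cite{kong,xiong} count nested calls by counting switches.
Gao et al.~\cite{gao} and Zhao et al.~\cite{zhao} prove lower bounds on
switches. The outer layout of our MDP, a waiting state followed by a tree, is
standard in tabular lower bounds~\cite{domingues}.

\paragraph{Oracle Lower Bounds for RL.}
Dann et al.~\cite{dann} show that the optimization problem in OLIVE is NP-hard.
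The closest work to ours is by Golowich, Moitra and Rohatgi~\cite{gmr}, who show
that a regression oracle does not suffice for block MDPs. We borrow two of their
ideas: hiding latent states behind random names, and making the law of the latent
state the same for all open-loop action sequences. Rohatgi and Foster~\cite{rf}
identify a minimal oracle for reward-free RL in block MDPs. These results decide
whether an oracle suffices. To our knowledge, no earlier work bounds the number
of calls to a strong oracle when a weaker one is freely available. Our use of
exponentially decaying values is inspired by lower bounds under linear
realizability~\cite{weisz,kane}. For \emph{linear} complete classes, efficient
algorithms are known~\cite{gm,lbc}, so the nonlinearity of our class is essential.

\paragraph{Proof Techniques.}
We adapt the sample compression argument of Littlestone and Warmuth~\cite{lw} to
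pairs of functions. We treat the answers of the nested oracle as advice and take
a union bound over them, as is common for random oracles with auxiliary input
(see, e.g.,~\cite{unruh} for that model).

\section{Preliminaries}
\subsection{Episodic Markov Decision Process}
We consider a finite MDP $(\cS,\cA,P,r,H,s_1)$ with step-dependent transitions
$P_h$, deterministic rewards $r_h(s,a)\in[0,1]$ and a fixed initial state $s_1$.
For $f:\cS\times\cA\to\mathbb R$, write
\[
\bar f(s)=\max_a f(s,a),\qquad
\cT_hf(s,a)=r_h(s,a)+\EE_{s'\sim P_h(\cdot|s,a)}\bar f(s').
\]
If $\pi^k$ is the policy of episode $k$, then
$\mathrm{Regret}(K)=\sum_{k\le K}(V_1^*(s_1)-V_1^{\pi^k}(s_1))$. Policies may be
randomized and history-dependent. For a multiset $\cZ$ of state-action pairs,
$\|f\|_\cZ^2=\sum_{z\in\cZ}f(z)^2$. Logarithms are to base two.

\subsection{Function Class}
One finite class $\cF$ of functions $\cS\times\cA\to[0,1]$ is used at all steps.

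\begin{assum}[Value Completeness]\label{as:complete}
$r_H\in\cF$, and $\cT_hf\in\cF$ for all $f\in\cF$ and $h<H$.
\end{assum}
Backward induction gives $Q_h^*\in\cF$. Thus the completeness and realizability
assumptions of~\cite[Assumptions 3 and 4]{kong} both hold.

\begin{defn}[Eluder Dimension~\cite{russo}]
A sequence $z_1,z_2,\dots$ of state-action pairs is an \emph{eluder sequence} at
scale $\varepsilon'$ if each $z_t$ has a \emph{witness} $(f,f')\in\cF^2$ with
$\|f-f'\|_{\{z_1,\dots,z_{t-1}\}}\le\varepsilon'<|f(z_t)-f'(z_t)|$. The eluder
dimension $\dim_E(\cF,\varepsilon)$ is the greatest length of such a sequence
over all $\varepsilon'\ge\varepsilon$.
\end{defn}
We say that $\cF$ has \emph{complexity at most $d$} if $\log|\cF|$,
$\log|\cS\times\cA|$ and $\sup_{\varepsilon>0}\dim_E(\cF,\varepsilon)$ are all at
most $d$. The parameter $d$ of~\cite{kong} is then at most ours.

\subsection{Oracles}\label{sec:oracles}
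The algorithm knows $\cS$, $\cA$ and $H$, and has unlimited computation. It
accesses $\cF$ only through the calls below. Inputs may have any size, and every
returned function is revealed on all of $\cS\times\cA$.

\paragraph{Regression Calls.} We use this name for any of the following problems,
on arbitrary points, weights and labels.
\begin{enumerate}
\itemsep0em
\item[(R1)] Minimize $\sum_tv_t(f(z_t)-y_t)^2$ over $f\in\cF$.
\item[(R2)] Minimize $\sum_tv_t(f(z_t)-f'(z_t)-y_t)^2$ over $(f,f')\in\cF^2$.
\item[(R3)] Maximize $\Psi(|f(z)-f'(z)|,\|f-f'\|_\cZ)$ over $(f,f')\in\cF^2$, where
$\Psi$ is nonincreasing in its second argument and may take the value $-\infty$.
\end{enumerate}
One call of type (R3) computes the bonus or the sensitivity score of~\cite{kong}
exactly.

\paragraph{Nested Calls.} For each $h$, the algorithm supplies a radius
$\beta_h\ge0$ and any collection $\cD_h$ of transitions $(z,r,s')$ that it has
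observed at step $h$, with weights $v\ge0$. Let
$\cL_h(f,f')=\sum_{\cD_h}v\,(f(z)-r-\bar f'(s'))^2$ and $f_{H+1}=0$. The oracle
returns a solution $(f_1,\dots,f_H)\in\cF^H$ of
\begin{equation}\label{eq:nested}
\max\ \bar f_1(s_1)\quad\text{s.t.}\quad
\cL_h(f_h,f_{h+1})\le\min_{f\in\cF}\cL_h(f,f_{h+1})+\beta_h\quad\forall h\in[H].
\end{equation}
Planner-B of~\cite{kong} is the case of all data, unit weights and equal radii.

\paragraph{Selection Calls.} The algorithm supplies any rule that maps a function
class to one of its members, and receives the result of applying it to $\cF$.

\medskip
Nested and selection calls together are called \emph{global calls}. An
\emph{implementation} of the oracles fixes one optimal answer for each input. An
algorithm is required to work with every implementation.

\section{Lower Bound with Value Completeness}
\subsection{Instance Design}\label{sec:design}
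Let $B\ge dH$ bound the number of episodes and the number of regression calls. Set
\[
w=\lceil5\log B\rceil,\quad n=w^2,\quad \rho=2^{-1/w},\quad p=2^{-w},\quad
N=2^{2w},\quad R=2^{20w}.
\]
Let $m=2^q$ be the largest power of two with $C_1mw^5\le d$, where $C_1$ is a
large absolute constant. Let $G=H-q-n-1$.

\paragraph{States.} The actions are $0$ and $1$. The \emph{corridor} consists of
$s_1$ and a binary tree. At $s_1$, action $0$ stays and action $1$ leads to the
root. Then $q$ actions descend the tree, and the last state-action pair of the
descent is one of $m$ \emph{doors}. Behind door $i$ lie \emph{blocks} $(i,\ell)$
for $\ell\in[n]$. Each block has $R$ \emph{plain} states and $R$ \emph{escape}
states. There are three more states, $\sink$, $\win$ and $\lose$.

A \emph{lock} is a pair $\lambda=(g,i)\in[G]\times[m]$, so there are $M=Gm$ locks.
The agent enters lock $(g,i)$ by leaving $s_1$ at step $g$ and taking door $i$.
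This lock is \emph{in force} at door $i$ at step $g+q$, and in block $(i,\ell)$ at
step $g+q+\ell$. Locks with the same door use the same states at different times.

A \emph{cell} is either one state-action pair of the corridor, or the set of all
state-action pairs of one block. The states of a cell can be entered from only one
cell, called its \emph{predecessor}. The predecessor of block $(i,\ell)$ is block
$(i,\ell-1)$, or door $i$ if $\ell=1$.

\paragraph{Functions.} Let $\pi_\ell$ be the law of $\min\{X,\ell-1,w\}$, where
$\Pr[X\ge j]=2^{-j}$ for $j=0,1,\dots$. Let
$\mu_\ell=\EE_{j\sim\pi_\ell}[\tfrac12\rho^{\ell-1-j}]$. Since
$\ell-1-\min\{X,\ell-1,w\}$ is nondecreasing in $\ell$, we have
$\frac12=\mu_1\ge\mu_2\ge\dots\ge\mu_n>0$.

A random \emph{table} $\psi$ of block $(i,\ell)$ vanishes outside the block, and is
drawn independently at each state $x$ of the block as follows.
\begin{itemize}
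\itemsep0em
\item If $x$ is plain, draw a \emph{run} $j\sim\pi_\ell$ and an independent uniform
\emph{bit} $b$. Set $\psi(x,b)=\frac12\rho^{\ell-1-j}$ and
$\psi(x,1-b)=\frac12\rho^\ell$.
\item If $x$ is an escape state, set $\psi(x,0)=\psi(x,1)$ to $1$ (\emph{high}) or
$2\mu_\ell-1$ (\emph{low}), with equal probability.
\end{itemize}
In both cases $\EE\bar\psi(x)=\mu_\ell$. Draw $N$ tables for every block, all
independently. For $g\le G$, the $g$-th table of block $(i,\ell)$ is the $\ell$-th
\emph{key} of lock $(g,i)$. The remaining tables are \emph{decoys}. A \emph{flat}
function is $\mu_\ell\one_Z$ for some $\ell\in[n]$ and some cell $Z$. Let
$\omega=\one_\win-\one_\lose$, and define
\[
\Phi=\{0,\omega\}\cup\{\text{flat functions}\}\cup\{\text{tables}\},\qquad
\cF=\{(1+\phi)/2:\phi\in\Phi\}.
\]

A \emph{level set} of a key is the set of plain states where it has a given run in
the support of $\pi_\ell$, or the set of escape states where it is high, or the set
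where it is low.

\begin{prop}\label{prop:class}
With probability at least $0.99$, the following event $\cE$ holds.
\begin{enumerate}
\itemsep0em
\item[(a)] Every level set has size within a factor $1\pm p$ of its expectation.
\item[(b)] Every level set $Y$ of a key in block $(i,\ell)$ carries a distribution
$\nu_Y$, within total variation distance $2p$ of uniform, such that
$\EE_{\nu_Y}\bar\psi=\mu_\ell$ for each of the other $N-1$ tables $\psi$ of the block.
\item[(c)] $\cF$ has complexity at most $d$.
\end{enumerate}
\end{prop}

\paragraph{Transitions and Rewards.} Assume $\cE$, and fix a \emph{prize lock}
$\lambda^*=(g^*,i^*)$. A door or block at which no lock is in force leads to
$\sink$. Otherwise let $\lambda$ be the lock in force, with keys
$\phi_1,\dots,\phi_n$. Its door leads to a uniform plain state of its first block.
Consider a pair $z=(x,a)$ in its $\ell$-th block. If $x$ is plain, let $j$ and $b$
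be the run and bit of $\phi_\ell$ at $x$. To move to a level set $Y$ means to draw
the next state from $\nu_Y$.
\begin{enumerate}
\itemsep0em
\item If $\ell<n$, $x$ is plain and $a\ne b$, move to the level set of
$\phi_{\ell+1}$ with run $0$.
\item If $\ell<n$, $x$ is plain, $a=b$ and $j<w$, move to the level set of
$\phi_{\ell+1}$ with run $j+1$.
\item In all other cases with $\ell<n$, move to the high or the low level set of
$\phi_{\ell+1}$, with probabilities chosen so that
$\EE\bar\phi_{\ell+1}(s')=\phi_\ell(z)$. This is possible because
$2\mu_{\ell+1}-1\le\phi_\ell(z)\le1$.
\item If $\ell=n$ and $\lambda\ne\lambda^*$, move to $\sink$. If $\ell=n$ and
$\lambda=\lambda^*$, move to $\win$ with probability $\max\{\phi_n(z),0\}$, to
$\lose$ with probability $\max\{-\phi_n(z),0\}$, and otherwise to $\sink$.
\end{enumerate}
The state $\sink$ is absorbing. Let $h^*=g^*+q+n$. The states $\win$ and $\lose$
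are absorbing at steps $h>h^*$, and lead to $\sink$ at steps $h\le h^*$. The rewards
are $r_h=0$ for $h<H$ and $r_H=(1+\omega)/2$. Note that $\cF$ does not depend on
$\lambda^*$.

\subsection{Theoretical Guarantee}
\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $d,H,B\ge2$
be integers with $B\ge dH$, $H\ge C\log^2B$ and $d\ge C\log^5B$. Consider any
randomized algorithm that plays $K\le B$ episodes, makes at most $B$ regression
calls, and makes at most
\[
J\le c\,\frac{dH}{\log^7B}
\]
global calls. Then there are an MDP with two actions and horizon $H$, a class $\cF$
of complexity at most $d$ satisfying Assumption~\ref{as:complete}, and an
implementation of the oracles, such that with probability at least $1/2$,
\[
\mathrm{Regret}(K)\ge K/4-1.
\]
Furthermore, $\log|\cF|$ and $\log|\cS|$ are $O(\log B)$, and the total reward of
every episode lies in $[0,1]$.
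\end{thm}

\begin{cor}
Fix $\alpha\ge1$, and let $\min\{d,H\}\ge C_\alpha\log^5(dH)$ for a large enough
$C_\alpha$. Suppose an algorithm uses at most $(dH)^\alpha$ episodes and regression
calls and no selection calls. If it has regret below $K/4-1$ with probability $2/3$
on every value-complete instance of complexity at most $d$, then it makes
$\Omega_\alpha(dH/\log^7(dH))$ nested calls in the worst case.
\end{cor}
This is Theorem~\ref{thm:main} with $B=\lceil(dH)^\alpha\rceil$.

\begin{remark}[Tightness]
The rare-switching algorithm of~\cite{xiong} has regret
$\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ with high probability. It uses $HK$ calls
of type (R1) and $\widetilde O(dH)$ nested calls. The algorithm
of~\cite[Theorems 1 and 3]{kong} has regret of the same form with probability
$1-\delta$. It uses $HK$ calls of type (R3) and
$O(H\dim_E(\cF,1/T)\log(T|\cF|/\delta)\log^2T)$ nested calls, where $T=KH$. On our
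instances, with constant $\delta$, the latter count is $O(dH\log^3B)$.
\end{remark}

\subsubsection{Proof Sketch of Theorem~\ref{thm:main}}
Inside a lock, the key assigns to a plain state the value $\frac12\rho^t$, where $t$
is the position of the agent's last wrong action. On the plain states of one block
these values lie within a constant factor of each other. Random tables therefore
disagree on many states at a common scale, and a block has eluder dimension only
$O(w^3)$. By Proposition~\ref{prop:class}(b), the key of one lock backs up to a flat
function under every other lock. Hence all $G$ locks behind a door can share its
blocks. This gives $\widetilde\Omega(dH)$ locks with one class of complexity $d$.

An agent that does not know the keys of a lock sees nearly uniform plain states in
it. Given these observations, each single key is distributed like a decoy. Only the
relation between consecutive keys identifies them, and regression cannot test this
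relation. A nested call can test it. However, we show that \eqref{eq:nested} has an
optimal solution that follows one path through one lock, so its answer has a short
description.

It remains to rule out that a few such answers help regression to find the keys of
many other locks. We fix the answers in advance and show that every further lock is
found with probability $B^{-\Omega(1)}$. A union bound over the answers then shows
that only $O(nJ+1)$ locks are ever found. The prize lock is unlikely to be one of
them. The full proof is in the appendix.

\section{Application to Other Settings}
\paragraph{Other Planning Oracles.} An oracle that returns $k$ members of $\cF$,
determined by $\cF$ and its input, can be simulated by $k$ selection calls. Any such
oracle must therefore return $\widetilde\Omega(dH)$ functions in total. In particular,
an oracle that returns one function per step must be called $\widetilde\Omega(d)$
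times. This covers penalized forms of \eqref{eq:nested}, other objectives, and
fabricated data.

\paragraph{Multi-Agent RL.} An MDP is a zero-sum Markov game in which the min-player
has one action. Hence the number of nested calls in~\cite[Theorem 5]{kong} cannot be
reduced below $\widetilde\Omega(dH)$ either.

\section{Discussions}
\subsection{Limitations and Future Works}
Theorem~\ref{thm:main} concerns black-box access to $\cF$, and does not apply to
algorithms that exploit an explicit description of the class. The proof also chooses
how the oracles break ties. We have not optimized the factor $\log^7B$, and it hides
the exact dependence on $K$. Finally, if fabricated transitions may be passed to
\eqref{eq:nested}, we obtain only $\widetilde\Omega(d)$ calls. Whether such inputs can
really save a factor of $H$ is open.

\appendix
\section{Additional Notations and Parameter Setting}
We choose $C_1$ first, and then take $C$ large and $c$ small. The hypotheses of
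Theorem~\ref{thm:main} make $B$, $w$ and $M$ larger than any given constant. They
also give
\[
m\ge2,\quad G\ge H/2,\quad \frac{dH}{4C_1w^5}\le M\le B,\quad mn\le B,\quad
B^{-6}\le p\le B^{-5},\quad |\Phi|\le2^{3w},
\]
and hence
\begin{equation}\label{eq:J}
73(n+2)J+4\le M/50.
\end{equation}
We identify $f=(1+\phi)/2$ with $\phi$, and regard $\Phi$ as an indexed family. The
algorithm sees functions but not their indices. We may assume that it knows all
members of $\Phi$ other than the tables, and that it respects its budgets whatever
answers it receives.

\section{Omitted Proofs}
\subsection{Proof of Proposition~\ref{prop:class}}
In block $(i,\ell)$, put $\Delta=\rho^{\ell-1}$ for plain states and $\Delta=2$ for
escape states. From $\rho^{-w}=2$ and $1-\rho\ge1/(2w)$ we get the following fact
about a random table $\psi$.
\begin{itemize}
\item[$(\star)$] The variable $\psi(x,a)$ lies in a fixed interval of length $\Delta$.
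It equals its minimum with probability $1/2$, and otherwise exceeds it by at least
$\Delta/(4w)$. The same holds for $\bar\psi(x)$, except at plain states with
$\ell=1$, where $\bar\psi(x)=\mu_1$.
\end{itemize}

\paragraph{Part (a).} There are at most $Mn(w+3)\le2^w$ level sets. The size of each
is binomial with $R$ trials and mean at least $pR$. By Hoeffding's inequality, each
violates (a) with probability at most $2\exp(-2p^4R)$.

\paragraph{Part (b).} For plain states with $\ell=1$, take $\nu_Y$ uniform. Otherwise
condition on the key, and assume $|Y|\ge pR/2$. For $x\in Y$, let
$\xi(x)\in\mathbb R^{N-1}$ list the values $\bar\psi(x)-\mu_\ell$ of the other tables,
divided by their standard deviation. By $(\star)$ this deviation is at least
$\Delta/(8w)$, so $\|\xi(x)\|_\infty\le8w$. All coordinates are independent.

Let $\bar\xi$ and $\Gamma$ be the averages of $\xi(x)$ and $\xi(x)\xi(x)^\top$ over
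$Y$, and let $\eta=2^{-5w}$. By Hoeffding's inequality, all entries of $\bar\xi$ and
$\Gamma-I$ have absolute value at most $\eta$, except with probability
$4N^2\exp(-2^{8w})$. Since $N\eta\le1/2$, the matrix $\Gamma$ is then invertible, and
$\theta=-\Gamma^{-1}\bar\xi$ has $\|\theta\|_\infty\le2\eta$. Set
\[
\nu_Y(x)\propto1+\langle\theta,\xi(x)\rangle .
\]
We have $|\langle\theta,\xi(x)\rangle|\le16wN\eta\le p$, so $\nu_Y$ is a distribution
within $2p$ of uniform. Moreover $\EE_{\nu_Y}\xi$ is proportional to
$\bar\xi+\Gamma\theta=0$.

\paragraph{Part (c).} Both $\log|\cF|$ and $\log|\cS\times\cA|$ are $O(w)$. The points
of an eluder sequence are distinct, and so are its witnesses as unordered pairs.
Every subsequence is again an eluder sequence. There are $2m+6$ state-action pairs
outside the blocks. Split each block into four parts, by action and by the kind of
state. Let
\[
k=120w,\qquad L=2k(2k+n)=O(w^3).
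\]
We show that with high probability no part contains an eluder sequence of length
$2L$ at any scale. Then $\dim_E\le2m+6+8mnL\le C_1mw^5\le d$.

On one part, every member of $\Phi$ is one of the $N$ tables or one of $n+1$
constants. Take an eluder sequence of length $2L$ in the part. The difference $\chi$
of each of its last $L$ witnesses satisfies
\[
\textstyle\sum_{t\le L}\chi(z_t)^2<\max\chi^2,
\]
with the maximum taken over the part. This is impossible for two constants. It is
also impossible for a table and a constant at distance more than $\Delta$ from the
interval in $(\star)$, since $|\chi|$ then varies by a factor of at most two. Hence
$|\chi|\le2\Delta$. Consequently $|\chi(z_t)|\ge\Delta/(8w)$ for at most
$256w^2\le L/4$ indices $t\le L$. Call a pair \emph{close} if its difference is below
$\Delta/(8w)$ in absolute value on at least $3L/4$ of $z_1,\dots,z_L$.

From the last $L$ witnesses, repeatedly choose one that contains a table absent from
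those already chosen. We can choose $k$ of them. Otherwise fewer than $2k$ tables
occur, and they form fewer than $2k(2k+n)=L$ pairs with each other and the constants.

Now fix $L$ distinct points and $k$ index pairs of this form. By $(\star)$, a new
table is at distance less than $\Delta/(8w)$ from a given function with probability
at most $1/2$ at each point, independently. Reveal the pairs in order, with the new
table of each pair last. By Hoeffding's inequality, all $k$ pairs are close with
probability at most $\exp(-kL/8)$. The total failure probability is at most
\[
4mn\cdot R^L(N+n+1)^{2k}\exp(-kL/8)\le4mn\exp(14wL+480w^2-15wL).
\]
For large $w$, the failure probabilities in (a), (b) and (c) sum to less than
$0.01$. \qed

\subsection{Value Completeness}
\begin{prop}\label{prop:complete}
On $\cE$, for every prize lock, Assumption~\ref{as:complete} holds and
$V_1^*(s_1)=3/4$.
\end{prop}
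\begin{proof}
We have $r_H=(1+\omega)/2\in\cF$. For $h<H$, the backup of $(1+\phi)/2$ is
$(1+P_h\bar\phi)/2$, where $P_h\bar\phi(z)=\EE_{s'\sim P_h(\cdot|z)}\bar\phi(s')$. We
check that $P_h\bar\phi\in\Phi$. This is clear for $\phi=0$.
\begin{itemize}
\itemsep0em
\item For $\phi=\omega$, the result is $\omega$ if $h>h^*$, the last key of
$\lambda^*$ if $h=h^*$, and $0$ if $h<h^*$.
\item Let $\phi=\mu_\ell\one_Z$, and let $Z'$ be the predecessor of $Z$. At step $h$,
either all pairs of $Z'$ lead to states of $Z$ or all lead to $\sink$. The result is
$\mu_\ell\one_{Z'}$ or $0$.
\item Let $\phi$ be a table of block $(i,\ell)$, with predecessor $Z'$. If no lock is
in force in $Z'$ at step $h$, the result is $0$. Otherwise let $\lambda$ be that lock.
If $\ell=1$, the result is $\mu_1\one_{Z'}$. If $\ell>1$ and $\phi$ is not the key of
$\lambda$, it is $\mu_\ell\one_{Z'}$ by Proposition~\ref{prop:class}(b). If $\ell>1$
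and $\phi$ is the key of $\lambda$, it is the previous key of $\lambda$, by transition
rules 1--3.
\end{itemize}
Starting from $\omega$, the iterated backups pass through the keys of $\lambda^*$ and
then carry the value $\mu_1=1/2$ along the corridor to $s_1$. Hence
$V_1^*(s_1)=(1+\mu_1)/2$.
\end{proof}

\subsection{Implementation of the Oracles}
Let $\Phi_{i,\ell}$ consist of $0$ and the tables and flat functions of block
$(i,\ell)$. In a \emph{block call}, the algorithm names a block and a total order on
all pairs of functions that could belong to $\Phi_{i,\ell}$. It receives the first
pair of $\Phi_{i,\ell}^2$ in that order.

\begin{lem}\label{lem:block}
A regression call can be answered with at most $3mn$ block calls.
\end{lem}
\begin{proof}
For (R1), find the best function in each block, and compare these with the known
functions. For (R2), write $\cL(\phi-\phi')$ for the loss. If $\phi$ and $\phi'$ have
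disjoint supports, then $\cL(\phi-\phi')=\cL(\phi)+\cL(-\phi')-\cL(0)$. So it suffices
to find, in each block, the best pair, the minimizer of $\cL(\phi)$ and the minimizer
of $\cL(-\phi')$. For (R3), suppose the supports are disjoint. One of the two
functions vanishes at $z$, and replacing it by $0$ cannot decrease the objective. So
one call per block suffices.
\end{proof}

A \emph{summary} consists of a step $\tau\in[H]$ and $n+1$ indices of members of $\Phi$.

\begin{lem}\label{lem:summary}
If the input of a nested call does not involve $\win$ or $\lose$, then some optimal
solution can be computed from the input, a summary, and the functions named in the
summary.
\end{lem}
\begin{proof}
All rewards at step $H$ in the input equal $1/2$. So for all $h\in[H]$ the loss is
\[
\cL_h(\phi_h,\phi_{h+1})=\tfrac14\textstyle\sum_{\cD_h}v\,(\phi_h(z)-\bar\phi_{h+1}(s'))^2,
\]
with the convention $\phi_{H+1}=0$. In particular the zero sequence is feasible. Take
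an optimal solution, and replace every $\omega$ in it by $0$. This changes neither the
losses nor the objective. If $\bar\phi_1(s_1)=0$, the zero sequence is optimal and we
are done.

Otherwise let $t\le H$ be maximal such that $\phi_1,\dots,\phi_t$ are nonzero and their
cells $Z_1,\dots,Z_t$ form a path, with $Z_h$ the predecessor of $Z_{h+1}$. By
maximality, $\bar\phi_{t+1}(s')=0$ for every transition in $\cD_t$ that starts in $Z_t$.
Since $\phi_t$ vanishes outside $Z_t$,
\[
\cL_t(\phi_t,0)=\cL_t(\phi_t,\phi_{t+1})-\cL_t(0,\phi_{t+1})\le\beta_t .
\]
So replacing $\phi_{t+1},\dots,\phi_H$ by $0$ keeps the solution feasible and optimal.

The path consists of corridor cells $Z_1,\dots,Z_\tau$ followed by at most $n$ blocks.
The summary records $\tau$ and $\phi_\tau,\dots,\phi_{\tau+n}$, padded with zeros. For
$h<\tau$, the function $\phi_{h+1}$ is flat on a corridor cell. Its backup is flat and
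fits $\cD_h$ exactly, so constraint $h$ reads $\cL_h(\phi_h,\phi_{h+1})\le\beta_h$.
Among the sequences $\phi_1,\dots,\phi_{\tau-1}$ of flat corridor functions that meet
these constraints, take the first maximizer of the objective in a fixed order. This
choice depends only on the input and $\phi_\tau$, and the resulting solution is optimal.
\end{proof}

We implement regression calls by Lemma~\ref{lem:block}. We implement nested calls by
Lemma~\ref{lem:summary}, with the first valid summary, whenever it applies, and by any
fixed optimal rule otherwise. The answer to a selection call is also described by a
summary. The implementation does not depend on $\lambda^*$.

The algorithm now makes at most $3B^2$ block calls. An \emph{operation} is an
environment step, a block call or a global call, so there are at most $5B^2$
operations. The number of sequences of $J$ summaries is at most
\begin{equation}\label{eq:advice}
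(H|\Phi|^{n+1})^J\le B^{18(n+2)J}.
\end{equation}

\subsection{Few Locks Are Exposed}
\subsubsection{Analysis and Propositions}
In the \emph{null run}, the tables are drawn without conditioning on $\cE$, no lock is
the prize lock, and each $\nu_Y$ is replaced by the uniform distribution on $Y$. (If
$Y$ is empty, use a fixed state of the same block and kind.) The transitions of a lock
then depend only on its own keys.

We maintain a set $U$ of \emph{exposed} locks, initially empty. A function is
\emph{available} unless it is a key of an unexposed lock. Locks become exposed in three
ways.
\begin{enumerate}
\itemsep0em
\item[(E1)] The summary of a global call names one of their keys.
\item[(E2)] Transition rule 3 is about to be applied at a plain state of an unexposed
lock. The lock is exposed before the next state is drawn.
\item[(E3)] The answer to a block call differs from the first pair of available
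functions. It then contains keys of one or two unexposed locks, and these are exposed.
If several indices give the same answer, we use the smallest.
\end{enumerate}
We call (E2) and (E3) \emph{hits}. Every lock in which the agent visits an escape state
is exposed.

\begin{prop}\label{prop:exposed}
At the end of the null run, $\Pr[\cE\text{ and }|U|>M/50]\le0.01$.
\end{prop}

The \emph{gain} of a block call is the probability that adding two fresh random tables
to the available functions of the block changes the first pair. The next lemma bounds
all gains at once.

\begin{lem}\label{lem:gain}
With probability at least $1-1/B$, every block call of the null run has gain at most $p$.
\end{lem}
\begin{proof}
Condition on all keys and on the random seeds of the algorithm and the environment.
Only the decoys remain random. A \emph{record} consists of the number of a block call,
the indices or summaries of all earlier answers, a set $U$ of locks, and a pair $\kappa$
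of indices. There are $\exp(O(B^2w))$ records, and each names $O(B^2)$ decoys.

Fix a record, and condition on the decoys that it names. Running the algorithm with the
recorded answers now determines the block and the order of the call. (We discard the
record if this run does not reach the call.) Let $\Sigma$ be the functions of this block
that are available under $U$. We bound the probability that $\kappa$ is the first pair
of $\Sigma^2$ and the gain exceeds $p$.

Choose disjoint sets $\Sigma_1,\Sigma_2$ of $N/4$ unnamed decoys of the block. For
$t=1,2$, let $\gamma_t$ be the probability, over fresh tables $\psi,\psi'$, that some
pair from $(\Sigma\setminus\Sigma_t)\cup\{\psi,\psi'\}$ precedes $\kappa$. If $\kappa$ is
first in $\Sigma^2$, then a pair that precedes it contains at most one member of
$\Sigma$, and so avoids $\Sigma_1$ or $\Sigma_2$. The gain is then at most
$\gamma_1+\gamma_2$.

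Condition also on all decoys outside $\Sigma_t$. This determines $\gamma_t$. Split
$\Sigma_t$ into $N/8$ couples, which are independent copies of $(\psi,\psi')$. If
$\gamma_t>p/2$, then $\kappa$ is first in $\Sigma^2$ with probability at most
$(1-p/2)^{N/8}\le\exp(-2^w/16)$. Since $2^w\ge B^5$, a union bound over $t$ and over all
records completes the proof.
\end{proof}

Next we describe the keys of a lock given the episodes played in it. Fix a collection of
full or partial passages $(x_1,a_1,x_2,a_2,\dots)$ through the plain states of lock
$\lambda$, with no state repeated. In one passage, let $j_\ell$ and $b_\ell$ be the run
and bit of the $\ell$-th key at $x_\ell$. Let $\hat\jmath_{\ell+1}=\min\{j_\ell+1,w\}$ if
$a_\ell=b_\ell$, and $\hat\jmath_{\ell+1}=0$ otherwise. Define a function of the keys by
\[
W_\lambda=\prod_{\text{passages}}\ \prod_{\text{visited }\ell\ge2}
\frac{\one\{j_\ell=\hat\jmath_\ell\}}{\pi_\ell(j_\ell)} .
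\]

\begin{lem}\label{lem:posterior}
$W_\lambda$ is a probability density with respect to the original law of the keys of
$\lambda$. Under this density, each single key has the law of a fresh random table.
\end{lem}
\begin{proof}
Different passages involve disjoint entries of the keys, and all other entries are
unaffected. Within one passage, the factor $\pi_\ell(j_\ell)$ cancels against the original
law. Thus the bits $b_\ell$ are independent and uniform, $j_1=0$, and
$j_\ell=\hat\jmath_\ell$ for $\ell\ge2$. This is a probability distribution.

Under it, $j_\ell$ is the number of consecutive matches $a_t=b_t$ ending at $t=\ell-1$,
capped at $w$. The actions are fixed, so $j_\ell\sim\pi_\ell$, independently of $b_\ell$.
Each passage meets a given key in at most one state. The entries of that key are therefore
independent and have their original laws.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:exposed}}
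Fix the seed of the algorithm, and let $u=36(n+2)J+2$. If there are fewer than $u$ hits,
then $|U|\le(n+1)J+2u\le M/50$ by \eqref{eq:J}. So we bound the probability of reaching a
$u$-th hit, and we stop the run there.

Call a run \emph{regular} if $\cE$ holds, all gains are at most $p$, and no plain state is
visited twice. On $\cE$, every plain state is drawn uniformly from a set of size at least
$pR/2$. Together with Lemma~\ref{lem:gain}, this shows that the probability of $\cE$ with
an irregular run is at most $1/B+2(KH)^2/(pR)\le2/B$.

The \emph{script} of a run lists the summaries of its global calls, padded to length $J$.
It also lists the operation number and the locks of each of its $u$ hits. By
\eqref{eq:advice}, there are at most $B^{18(n+2)J}(5B^4)^u$ scripts. Fix a script, and
consider the following simulation. It first draws the decoys, and draws the keys of a lock
only when that lock is exposed.
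\begin{itemize}
\itemsep0em
\item An unexposed lock leads from each block to a uniform plain state of the next, and
finally to $\sink$. Doors, exposed locks and the corridor behave as in the null run. The
simulation aborts if a plain state repeats.
\item When a lock $\lambda$ is exposed, its keys are drawn with the density $W_\lambda$
of the passages through it so far.
\item A global call exposes the locks named in its scripted summary, and is answered from
that summary.
\item At a scripted hit, the simulation aborts unless the listed locks are unexposed and
one of two cases holds. In the first, the operation is a step from a plain state of the
single listed lock. In the second, it is a block call of gain at most $p$, and the listed
locks use that block. The simulation then exposes the listed locks. It aborts unless the
condition of (E2) holds in the first case, or the new keys change the first pair in the
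second.
\item A block call is answered by the first available pair, after any scripted exposure.
\end{itemize}
The simulation also aborts if the script cannot be followed. It \emph{succeeds} if it
passes all $u$ hits, and it then draws the keys of each remaining lock with its density
$W_\lambda$.

By Lemma~\ref{lem:posterior}, each scripted hit is passed with conditional probability at
most $p$. Indeed, (E2) requires one key to have run $w$ at a given state, which has
probability $\pi_\ell(w)\le p$. For a block call, the one or two new keys in the block are
independent fresh tables, and the gain is at most $p$. So the simulation succeeds with
probability at most $p^u$.

Now take any outcome, meaning all tables together with the history, of a regular null run
that reaches $u$ hits with this script. It is also a successful outcome of the simulation.
In both processes, its probability is the original probability of the tables times one
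factor for each transition. These factors differ only when an unexposed lock moves to a
plain state with $\ell\ge2$. Let $Y$ be the level set entered, and $j$ its run. In the null
run the factor is
\[
\frac1{|Y|}\le\frac1{(1-p)\,\pi_\ell(j)R}
\]
by Proposition~\ref{prop:class}(a). In the simulation it is $1/R$ from the transition times
$1/\pi_\ell(j)$ from $W_\lambda$. The indicator in $W_\lambda$ equals one, because the move
followed rule 1 or rule 2. Hence the probability of the outcome in the null run is at most
$(1-p)^{-KH}\le2$ times its probability in the simulation.

Summing over outcomes and scripts, a regular null run reaches $u$ hits with probability at
most
\[
2B^{18(n+2)J}(5B^4p)^u\le2B^{18(n+2)J-u/2}=2/B .
\]
The total is $4/B\le0.01$, after averaging over the seed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Draw the tables conditioned on $\cE$, and draw $\lambda^*$ uniformly and independently. By
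Propositions~\ref{prop:class} and~\ref{prop:complete}, every resulting instance has the
required properties. Couple the real run with a null run on the same tables, so that they
agree until one of the following events occurs.
\begin{itemize}
\itemsep0em
\item A draw from some $\nu_Y$ differs from the uniform draw. This has probability at most
$2pKH$.
\item The real run moves to $\win$ or $\lose$ from a plain state. At plain states the last
key is at most $\frac12\rho^{n-1-w}\le2p$, so this has probability at most $2pK$.
\item The real run moves to $\win$ or $\lose$ from an escape state. Then $\lambda^*$ is
exposed in the null run. The null run is independent of $\lambda^*$, so by
Proposition~\ref{prop:exposed} this has probability at most $0.01/0.99+1/50$.
\end{itemize}
The null run never visits $\win$. So the real run visits $\win$ with probability at most
$1/10$, and the same bound holds for some fixed tables and prize lock. Fix this instance.

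Let $p_k$ be the probability that $\pi^k$ reaches $\win$. Since $(1-x)e^x\le1$, the process
\[
\one\{\text{no win in episodes }1,\dots,k\}\cdot\exp\Big(\sum_{t\le k}p_t\Big)
\]
is a supermartingale. By Markov's inequality,
$\Pr[\sum_kp_k>2]\le1/10+e^{-2}<1/2$. Finally, $V_1^{\pi^k}(s_1)\le(1+p_k)/2$ and
$V_1^*(s_1)=3/4$. So with probability at least $1/2$,
\[
\mathrm{Regret}(K)\ge\frac K4-\frac12\sum_{k=1}^Kp_k\ge\frac K4-1 .
\]
This completes the proof. \qed

\end{document}
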